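\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\vm}{v_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\title{Staircase Spacing Policies and the Exact Headway Cost of\\ Length-Independent Robustness to Range Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much spacing an adaptive cruise controller needs if bounded range errors, acting on all vehicles, are not to accumulate along a platoon. Each vehicle senses only its predecessor, does not communicate, knows its own speed exactly, and keeps its speed and spacing in bounded intervals. We ask for an input-to-state estimate on the speeds with a decaying transient, unit gain from the leader, and a gain $\gamma$ from the range errors that is independent of the platoon length. No nontrivial gain exists when the steady spacing is a common continuous function of the speed, as under the Constant Time Headway policy. Such gains are attained by a static controller whose speed command is a staircase function of the spacing error. This controller respects the speed limits, avoids collisions for errors below the standstill margin, and is $L^p$ string stable, $1\le p\le\infty$, up to a length-independent dead band. The main result is a converse. Every gain attained by causal controllers, which may be nonlinear, dynamic, time-varying and heterogeneous, is also attained by second-order vehicles under a staircase controller, with arbitrarily little additional spacing. This identifies the infimal spacing exactly. In particular, a class $\mathcal K_\infty$ function $\gamma$ is attainable if and only if $\int_0^1 d\eps/\gamma(\eps)<\infty$, so linear gains are impossible. We also show that exact knowledge of the own speed cannot be dispensed with.
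\end{abstract}

\section{Introduction}

Adaptive Cruise Control (ACC) sets the speed of a vehicle from an on-board measurement of the distance to the vehicle ahead. Every such measurement contains an error. In a platoon, the motion caused by this error is passed to the next vehicle, which cannot distinguish it from a maneuver of the leader and adds an error of its own. A basic design question is whether this accumulation can be stopped, and at what cost in road capacity.

Capacity is governed by the spacing policy, which assigns a steady distance to each speed. The usual choice is the Constant Time Headway (CTH) policy \cite{Ioannou}, and smooth nonlinear policies have also been developed (see for instance \cite{Karafyllis}, \cite{ZhouPeng}). Recently, Theodosis, Samii and Bekiaris-Liberis \cite{TSB} designed a nonlinear CTH-based controller that combines collision avoidance, speed limits and $L^p$ string stability for all $p\in[1,\infty]$. Their analysis assumes exact measurements, and they name robustness to sensing imperfections as a topic for further work.

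String stability (\cite{Ploeg}, \cite{Swaroop}) excludes the amplification of a single disturbance, but not the addition of many. The stronger property of a peak bound that is uniform in the platoon length, under persistent disturbances on all vehicles, is known as disturbance string stability or scalable input-to-state stability (\cite{BJ}, \cite{BK}). In \cite{BJ} it is obtained with a common reference speed and information about the leader. Farnam and Sarlette \cite{FS1} rule it out for homogeneous discrete-time controllers that use relative measurements only. For linear time-headway controllers they obtain uniform bounds under input disturbances of finite energy \cite{FS2}, and they single out the peak-norm version as a question for future study. Stochastic noise in linear platoons is treated in \cite{Tegling} and \cite{Vargas}. Among safety-critical designs, the funnel controller of Trakas, Bechlioulis and Berger \cite{Trakas}, which builds on \cite{Berger}, keeps each speed within the range of the preceding speed up to a fixed offset. As noted there, these offsets add up toward the rear. We know of no earlier result that determines which length-independent peak bounds are possible under range errors when the leader's speed is unknown.

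In this paper, we answer this question for string stable controllers with decaying transients and exact knowledge of the own speed. The starting point is a feature of the controller in \cite{TSB}. Its spacing feedback vanishes at the speeds $0$ and $\vm$. These two speeds cannot be crossed, and each of them carries a whole interval of equilibrium spacings. We create such intervals at many intermediate speeds. An interval of length $2\eps$ turns its speed into a barrier that range errors of size $\eps$ cannot push any vehicle through. The principal difficulty is to show that no other mechanism, however much memory or adaptation it uses, is cheaper.

Our contributions are the following.
\begin{enumerate}
\item If the steady spacing of a string stable platoon is a common continuous function of the speed, arbitrarily small range errors can bring a distant follower almost to rest behind a cruising leader (Theorem~\ref{thm:cont}).
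\item A static staircase controller is designed with invariant safe sets and with $L^p$ estimates in which range errors do not accumulate (Theorems~\ref{thm:inv} and~\ref{thm:ss}). It extends to known actuator lags and input delays without communication.
\item Up to an arbitrarily small extra headway, staircase controllers are shown to be optimal among all causal controllers, at all error levels simultaneously (Theorem~\ref{thm:opt}).
\item The attainable gains of class $\mathcal K_\infty$ are characterized by an integral test, and the integral gives the required mean time headway within a factor of four (Theorem~\ref{thm:int}).
\item Arbitrarily small errors in the own speed, added to the range errors, are shown to defeat every string stable controller in a long enough platoon (Proposition~\ref{prop:speed}).
\end{enumerate}

Several ingredients have precedents. The controller is of optimal velocity type \cite{Bando}. Multi-step velocity functions were used in \cite{Nagai} to model traffic phases, and Kerner \cite{Kerner} proposed ACC with a zone of indifference to the gap. That discrete levels stop the accumulation of noise in a chain of repeaters is classical \cite{PCM}. Our estimates use one-sided versions of the entropies of Kruzhkov \cite{Kruzhkov}. The converse gains a little speed on each of many nested scales, an idea that appears in lower bounds for clock synchronization \cite{FanLynch} and for velocities of Lagrangian minimizers \cite{KKS}. What is added here is a construction that charges the error needed on each scale to the spacing that the controllers spend on that scale.

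Section~\ref{sec:model} formulates the problem and treats continuous policies. Sections~\ref{sec:design} and~\ref{sec:ss} contain the controller and its estimates, Section~\ref{sec:opt} the converse results, and Section~\ref{sec:ex} two examples. All proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} concludes.

\medskip
\noindent\textbf{Notation.}

\noindent $*$ $\R_+=[0,+\infty)$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

\noindent $*$ $\|f\|_{I,p}$ is the $L^p$ norm of $f$ on the interval $I$.

\noindent $*$ $\U$ is the set of continuous functions from $\R_+$ to $[0,\vm]$, where $\vm>0$ is the speed limit.

\noindent $*$ A map $\Phi:\U\to\U$ is causal if, for every $t$, $y=\tilde y$ on $[0,t]$ implies $\Phi y=\Phi\tilde y$ on $[0,t]$.

\noindent $*$ $\mathcal K_\infty$ is the class of increasing bijections of $\R_+$.

\noindent $*$ A measure is a finite non-negative Borel measure $\mu$ on $[0,\vm]$. Its total mass is $|\mu|$.

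\section{Range Errors Under Continuous Spacing Policies}\label{sec:model}

Let $v_i$ be the speed of vehicle $i$ and $s_i$ its distance from vehicle $i-1$, so that
\begin{equation}\label{eq:kin}
\dot s_i=v_{i-1}-v_i,\qquad i=1,2,\ldots
\end{equation}
The leader's speed $v_0\in\U$ is an external input. Vehicle $i$ knows its own motion and measures the range $\hat s_i=s_i+d_i$. If $d_i\in C^1$, these data are the ones it would collect without error behind a predecessor of speed
\begin{equation}\label{eq:app}
y_i=v_{i-1}+\dot d_i ,
\end{equation}
which we call the apparent speed. Once the initial data are fixed, a vehicle and its controller define a causal map from $y_i$ to $v_i$. Our negative results are stated for such maps, so they do not depend on a vehicle model.

\begin{definition}\label{def:platoon}
A \emph{platoon with spacing range} $S>0$ is a sequence of causal maps $\Phi_i:\U\to\U$ and numbers $\sigma_i^0$, $i\ge1$, such that
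\begin{equation}\label{eq:range}
\sigma_i(t):=\sigma_i^0+\int_0^t(y_i-\Phi_iy_i)(\xi)\,d\xi\in[0,S]\qquad\text{for all }y_i\in\U,\ t\ge0 .
\end{equation}
A \emph{run} consists of signals $v_0,y_1,y_2,\ldots\in\U$, the speeds $v_i=\Phi_iy_i$, and any functions $d_i\in C^1$ that satisfy \eqref{eq:app}.
\end{definition}

The measured range is $\hat s_i=r_i+\sigma_i$, where $r_i$ is the standstill distance, and the true range is $\hat s_i-d_i$. Thus \eqref{eq:range} says that, without errors, the spacing stays in $[r_i,r_i+S]$ behind every admissible predecessor. The quotient $S/\vm$ plays the role of a mean time headway. The maps $\Phi_i$ need not be equal, continuous or time-invariant.

\begin{definition}\label{def:gain}
A non-decreasing function $\gamma:\R_+\to\R_+$ with $\gamma(0)=0$ is a \emph{length-independent gain} of a platoon if there are non-increasing functions $\beta_m:\R_+\to\R_+$, $m\ge1$, tending to zero at infinity, such that
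\begin{equation}\label{eq:gain}
|v_{i+m}(t)-v^*|\le\beta_m(t-t_0)+\|v_i-v^*\|_{[t_0,t],\infty}+\gamma\Big(\max_{i<j\le i+m}\|d_j\|_{[t_0,t],\infty}\Big)
\end{equation}
for all $i\ge0$, $m\ge1$, $v^*\in[0,\vm]$, $0\le t_0<t$, and every run of the vehicles $i+1,\ldots,i+m$ behind an arbitrary leading speed $v_i\in\U$.
\end{definition}

The transient $\beta_m$ may deteriorate with $m$ in any way. Only $\gamma$ has to be uniform. The estimate is vacuous at error levels where $\gamma\ge\vm$. For $m=1$ and zero error, \eqref{eq:gain} becomes
\begin{equation}\label{eq:ss}
|v_j(t)-v^*|\le\beta_1(t-t_0)+\|y_j-v^*\|_{[t_0,t],\infty},\qquad j\ge1,\ y_j\in\U .
\end{equation}
This is $L^\infty$ string stability with a decaying transient. In what follows, a platoon is called \emph{string stable} if it satisfies \eqref{eq:ss}.

We say that a platoon \emph{implements the policy} $P:[0,\vm]\to[0,S]$ if for every $w$ and $\alpha>0$ there are $T,\delta>0$ such that, for all $j$ and $t\ge T$,
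\begin{equation}\label{eq:policy}
\|y_j-w\|_{[t-T,t],\infty}\le\delta\quad\Longrightarrow\quad|\sigma_j(t)-P(w)|\le\alpha .
\end{equation}
For example, feed the controller of \cite{TSB}, with a common headway $h$, the signals $\hat s_i$ and $y_i$. If the measured spacing error $\hat s_i-r_i-hv_i$ is initially zero, it remains zero, and $h\dot v_i=y_i-v_i$. This platoon is string stable and implements $P(w)=hw$.

\begin{theorem}\label{thm:cont}
Suppose that a string stable platoon implements a continuous policy. Let $v^*\ne w^*$ belong to $[0,\vm]$ and let $\eps>0$. Then there is an integer $N$ with the following property. For every $t_0\ge0$ there exist a run with $v_0\equiv v^*$, an index $n\le N$ and a time $t>t_0$ such that
\[
|v_n(t)-w^*|\le\eps ,
\]
while the errors $d_1,\ldots,d_n$ vanish on $[0,t_0]$ and satisfy $|d_j|,|\dot d_j|\le\eps$ on $[0,t]$. Consequently, every length-independent gain of the platoon satisfies $\gamma(\eps)\ge\vm$ for all $\eps>0$.
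\end{theorem}

The choice $w^*=0$ is a phantom jam in a string stable platoon. Neither filtering nor a larger headway removes it. The policy itself has to change.

\section{Staircase CTH-Based ACC Design}\label{sec:design}

Consider second-order vehicles, $\dot v_i=u_i$, with lengths $\ell_i<r_i$ and headways $h_i>0$. In this section the errors $d_i$ are only required to be measurable and bounded. Choose a measure $\mu$ and a constant $b>0$, and put
\[
P_\mu(w)=bw+\mu([0,w]),\qquad M=P_\mu(\vm).
\]
Let $V(H)=\min\{w\in[0,\vm]:P_\mu(w)\ge H\}$ for $H\le M$, and $V(H)=\vm$ for $H>M$. The function $V$ is non-decreasing and Lipschitz with constant $1/b$. It vanishes for $H\le0$, and it equals $w$ on the plateau $[P_\mu(w)-\mu(\{w\}),P_\mu(w)]$. The \emph{staircase controller} is
\begin{equation}\label{eq:ctrl}
u_i=\frac{c_i-v_i}{h_i},\qquad c_i=V(\hat s_i-r_i-h_iv_i).
\end{equation}
It uses neither the range rate nor a bound on the errors. In terms of the CTH spacing error $H_i=s_i-r_i-h_iv_i$, which is also the key variable in \cite{TSB}, the closed loop is
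\begin{equation}\label{eq:loop}
\dot H_i=v_{i-1}-c_i,\qquad h_i\dot v_i=c_i-v_i,\qquad c_i=V(H_i+d_i).
\end{equation}
The right-hand side is globally Lipschitz in the state, so solutions are unique and global.

For $\eps\ge0$, define the set of \emph{barrier speeds}
\[
B_\eps=\{0,\vm\}\cup\{w\in(0,\vm):\mu(\{w\})\ge2\eps\}.
\]
For $\eps>0$ this set is finite, and we let
\begin{equation}\label{eq:g}
g_\mu(\eps)=\text{the largest distance between consecutive points of }B_\eps .
\end{equation}
Since $B_0=[0,\vm]$, we set $g_\mu(0)=0$. Let $z_\eps(0)=-\eps$ and $z_\eps(\vm)=M+\eps$. For the other $w\in B_\eps$, let $z_\eps(w)$ be the midpoint of the plateau at $w$. Then
\begin{equation}\label{eq:flat}
V(z_\eps(w)+d)=w\qquad\text{for all }w\in B_\eps,\ |d|\le\eps .
\end{equation}

\begin{theorem}\label{thm:inv}
Suppose that $|d_i|\le\eps$ for all $i$, and that $v_0\in\U$ takes values in $[\underline w,\bar w]$, where $\underline w,\bar w\in B_\eps$. Then the set
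\[
\Omega_\eps(\underline w,\bar w)=\{\underline w\le v_i\le\bar w,\ \ z_\eps(\underline w)\le H_i\le z_\eps(\bar w)\ \text{ for all }i\ge1\}
\]
is positively invariant for \eqref{eq:loop}, and $|u_i|\le(\bar w-\underline w)/h_i$ on it. In particular, solutions that start in $\Omega_\eps(0,\vm)$ satisfy $0\le v_i\le\vm$ and $s_i\ge r_i-\eps+h_iv_i$ behind every $v_0\in\U$. They are collision-free if $\eps<r_i-\ell_i$ for all $i$.
\end{theorem}

If the atoms of $\mu$ are dense, then $g_\mu(\eps)\to0$ as $\eps\to0$. In that case $V$ is a Lipschitz ``devil's staircase'', and a single controller has narrower invariant bands whenever the sensors happen to be better.

\section{String Stability Under the Staircase Controller}\label{sec:ss}

\begin{theorem}\label{thm:ss}
\textbf{(a)} Let $v_0\in\U$ and $v^*\in[0,\vm]$. Suppose that, for all $i\ge1$, $|d_i|\le\eps$, $v_i(0)\in[0,\vm]$, $|v_i(0)-v^*|\le\rho$ and $|V(H_i(0))-v^*|\le\rho$. Then the solution of \eqref{eq:loop} satisfies, for all $i\ge1$, $t>0$ and $p\in[1,\infty]$,
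\begin{equation}\label{eq:Lp}
\big\|\big(|v_i-v^*|-\rho-g_\mu(\eps)\big)^+\big\|_{[0,t],p}\le\big\|\big(|v_0-v^*|-\rho\big)^+\big\|_{[0,t],p}.
\end{equation}
\textbf{(b)} Let $h=\sup_ih_i<\infty$. Fix initial data with $v_i(0)\in[0,\vm]$ and $\hat s_i(0)-r_i-h_iv_i(0)\in[0,M]$. Then \eqref{eq:ctrl} defines a platoon with spacing range $|\mu|+(b+h)\vm$, and $g_\mu$ is a length-independent gain of this platoon.
\end{theorem}

For $\eps=\rho=0$, estimate \eqref{eq:Lp} is $L^p$ string stability with unit gain. In general, the range errors and initial deviations of all vehicles together cost one dead band, whose width does not depend on $i$.

\begin{remark}
The design extends to the model $\dot v_i=a_i$, $\tau_i\dot a_i(t)=-a_i(t)+u_i(t-D_i)$, with known lag $\tau_i$ and delay $D_i$. Assume that $a_i(0)=0$, that $u_i=0$ on $[-D_i,0)$, and that $h_i\ge4\tau_i$. As in predictor-based ACC \cite{BRP}, a vehicle can compute its own motion up to time $t+D_i$ from its stored inputs. Set
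\[
q_i(t)=\int_t^{t+D_i}v_i(\xi)\,d\xi+h_iv_i(t+D_i)+\tau_ih_ia_i(t+D_i),
\]
\[
c_i=V(\hat s_i-r_i-q_i),\qquad u_i(t)=\big(c_i(t)-v_i(t+D_i)\big)/h_i .
\]
Then $\dot q_i=c_i-v_i$, so $H_i=s_i-r_i-q_i$ again satisfies $\dot H_i=v_{i-1}-c_i$. The transfer function from $c_i$ to $v_i$ is $e^{-D_is}/(\tau_ih_is^2+h_is+1)$. Its poles are real, so its impulse response is a probability density with mean $h_i+D_i$ and an exponential tail. With $c_i=v_i(0)$ at negative times, $q_i$ is the convolution of $c_i$ with the tail of this density, whence $0\le q_i\le(h_i+D_i)\vm$. The proofs of Theorems~\ref{thm:inv} and~\ref{thm:ss} use only these facts. Their conclusions therefore hold for these solutions, with $q_i$ in place of $h_iv_i$ and with $h=\sup_i(h_i+D_i)$.
\end{remark}

\section{Optimality Among All Causal Controllers}\label{sec:opt}

A plateau is paid for in spacing at all higher speeds. One might hope to pay less by using memory, for example by opening a plateau only where it is needed, by sharing one plateau between several error levels, or by giving different plateaus to different vehicles. Our main result shows that none of this helps.

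\begin{theorem}\label{thm:opt}
If a platoon with spacing range $S$ has the length-independent gain $\gamma$, then there is a measure $\mu$ with
\[
|\mu|\le S\qquad\text{and}\qquad g_\mu(\eps)\le\gamma(\eps)\quad\text{for all }\eps\ge0 .
\]
This remains true if \eqref{eq:gain} is required only when $|\dot d_j|\le\nu$ on $[t_0,t]$ for $i<j\le i+m$, where $\nu>0$ is fixed. Consequently, the infimum $S^*(\gamma)$ of the spacing ranges of all platoons with length-independent gain $\gamma$ is
\begin{equation}\label{eq:exact}
S^*(\gamma)=\inf\{|\mu|:g_\mu\le\gamma\},
\end{equation}
where $\inf\emptyset=+\infty$. When finite, it is approached by the controllers \eqref{eq:ctrl} as $b,h\to0$.
\end{theorem}

Formula \eqref{eq:exact} reduces an optimization over all causal controllers to the placement of atoms on an interval. It yields the following test.

\begin{theorem}\label{thm:int}
For $\gamma\in\mathcal K_\infty$ let $I(\gamma)=\int_0^{\gamma^{-1}(\vm)}d\eps/\gamma(\eps)$. Then
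\begin{equation}\label{eq:int}
I(\gamma)\le\frac{S^*(\gamma)}{\vm}\le4I(\gamma).
\end{equation}
Hence $\gamma$ is a length-independent gain of some platoon if and only if $\int_0^1d\eps/\gamma(\eps)<\infty$.
\end{theorem}

\begin{remark}
\textbf{(a)} No platoon has a linear length-independent gain, whatever its headway. A gain of class $\mathcal K_\infty$ that equals $\eps\ln^q(1/\eps)$ near zero is attainable exactly when $q>1$.

\textbf{(b)} The converse covers controllers with a separate range-rate sensor, provided that this sensor may err by some $\nu>0$, however small.

\textbf{(c)} The proof uses both the unit gain from the leader and the decay of the transient in \eqref{eq:gain}. We make no claim about estimates that lack one of them.
\end{remark}

A barrier speed must be the same for all vehicles, which is why the own speed has to be known. Suppose instead that vehicle $j$ believes its speed to be $\hat v_j=v_j-e_j$. For a second-order vehicle, this happens under a speedometer error $-e_j$ together with an acceleration disturbance $\dot e_j$. The closed loop is then
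\begin{equation}\label{eq:speederr}
v_j=\hat v_j+e_j,\qquad\hat v_j=\Phi_jy_j,\qquad y_j=v_{j-1}-e_j+\dot d_j .
\end{equation}

\begin{proposition}\label{prop:speed}
Consider any string stable platoon, and let $v^*,w^*\in(0,\vm)$ and $\eps>0$. There is an $n$ such that, for every $t_0\ge0$, some errors that vanish on $[0,t_0]$ and satisfy $|d_j|,|\dot d_j|,|e_j|,|\dot e_j|\le\eps$ produce a solution of \eqref{eq:speederr} with $v_0\equiv v^*$ and $|v_n(t)-w^*|\le\eps$ at some $t>t_0$.
\end{proposition}

\section{Design Examples}\label{sec:ex}

\subsection{One Prescribed Error Level}

Let $0<\Delta<\vm$, and let $\gamma=\Delta$ on $(0,\eps_0]$ and $\gamma=\vm$ beyond $\eps_0$. A measure with $g_\mu\le\gamma$ needs at least $\lceil\vm/\Delta\rceil-1$ interior atoms of mass at least $2\eps_0$, and equally spaced ones suffice. By \eqref{eq:exact},
\[
S^*(\gamma)=2\eps_0\big(\lceil\vm/\Delta\rceil-1\big).
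\]
For $\vm=30$ m/s, $\eps_0=0.1$ m and $\Delta=0.5$ m/s, this is $11.8$ m. With $h_i=0.6$ s and $b=0.1$ s, the mean time headway is below $1.1$ s. Suppose that the platoon starts at equilibrium and the leader cruises strictly between two consecutive barrier speeds. By Theorem~\ref{thm:inv}, under errors of at most $0.1$ m all speeds remain in one band of width $0.5$ m/s, and all accelerations remain below $0.84$ m/s$^2$ in magnitude, for any number of vehicles.

\subsection{Power-Law Gains}

For $\gamma(\eps)=\vm(\eps/\eps_0)^q$ with $0<q<1$, Theorem~\ref{thm:int} gives
\[
\frac{\eps_0}{1-q}\le S^*(\gamma)\le\frac{4\eps_0}{1-q}.
\]
The required spacing therefore diverges like $1/(1-q)$ as the gain approaches a linear one.

\section{Proofs}\label{sec:proofs}

We begin with the results on the staircase controller. The negative results follow.

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
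Fix $w\in B_\eps$ and write $z=z_\eps(w)$. By \eqref{eq:flat} and the monotonicity of $V$, we have $c_i\ge w$ when $H_i>z$, and $c_i\le w$ when $H_i\le z$. Almost everywhere, the derivative of $(H_i-z)^+$ equals $v_{i-1}-c_i$ in the first case and zero in the second. Therefore
\begin{equation}\label{eq:ent}
\frac{d}{dt}(H_i-z)^+\le(v_{i-1}-w)^+-(c_i-w)^+\qquad\text{a.e.}
\end{equation}
Extend $c_i$ by the value $v_i(0)$ to negative times. Then $v_i(t)=\int_0^\infty\pi_i(\xi)c_i(t-\xi)\,d\xi$ with the probability density $\pi_i(\xi)=h_i^{-1}e^{-\xi/h_i}$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
(v_i(t)-w)^+\le\int_0^\infty\pi_i(\xi)\,(c_i(t-\xi)-w)^+d\xi .
\end{equation}
If $v_i(0)\le w$ and $H_i(0)\le z$, integration of \eqref{eq:ent} and \eqref{eq:jensen} yields
\begin{equation}\label{eq:basic}
(H_i(t)-z)^++\int_0^t(v_i-w)^+\le\int_0^t(v_{i-1}-w)^+ .
\end{equation}
The same three inequalities hold with negative parts, the last one when $v_i(0)\ge w$ and $H_i(0)\ge z$.

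Apply \eqref{eq:basic} with $w=\bar w$ and its counterpart with $w=\underline w$. By induction on $i$, all right-hand sides vanish, which proves invariance. On the invariant set, both $c_i$ and $v_i$ lie in $[\underline w,\bar w]$, which bounds $u_i$. The last assertions follow from $z_\eps(0)=-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ss}]
(a) Write $g=g_\mu(\eps)$. All speeds remain in $[0,\vm]$ because $V$ takes its values there. Let $v^*+\rho<\theta\le\vm$, and let $w$ be the least element of $B_\eps$ with $w\ge\theta$. Then $w\le\theta+g$. For every $j\ge1$ we have $v_j(0)<w$ and $V(H_j(0))<w$, hence $H_j(0)<z_\eps(w)$. Chaining \eqref{eq:basic} over $j=1,\ldots,i$ gives
\[
\int_0^t(v_i-\theta-g)^+\le\int_0^t(v_i-w)^+\le\int_0^t(v_0-w)^+\le\int_0^t(v_0-\theta)^+ .
\]
For $\theta>\vm$ the two outer integrals vanish. Add the corresponding inequality for levels below $v^*-\rho$. With $f_i=(|v_i-v^*|-\rho-g)^+$ and $f_0=(|v_0-v^*|-\rho)^+$, we obtain
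\[
\int_0^t(f_i-x)^+\le\int_0^t(f_0-x)^+\qquad\text{for all }x>0 .
\]
For $p=1$, let $x\to0$. For $1<p<\infty$, multiply by $p(p-1)x^{p-2}$ and integrate over $x>0$. For $p=\infty$, take $x>\|f_0\|_{[0,t],\infty}$. This proves \eqref{eq:Lp}.

(b) The measured error $\hat H_i=H_i+d_i$ solves $\frac{d}{dt}\hat H_i=y_i-V(\hat H_i)$, so it stays in $[0,M]$ for $y_i\in\U$. Thus $y_i\mapsto v_i$ is a causal map of $\U$, and $\sigma_i=\hat H_i+h_iv_i\in[0,S]$ with $S=M+h\vm$.

To prove \eqref{eq:gain}, renumber so that $i=0$, and let $\eps=\max_{j\le m}\|d_j\|_{[t_0,t],\infty}$ and $\bar v=\max_{[t_0,t]}v_0$. We claim that for each $\alpha>0$ there is a $T(m,\alpha)$, independent of the run, of $\eps$ and of the position in the platoon, such that
\begin{equation}\label{eq:claim}
t-t_0\ge T(m,\alpha)\quad\Longrightarrow\quad v_m(t)\le\bar v+g_\mu(\eps)+2\alpha .
\end{equation}
The claim and the symmetric lower bound give \eqref{eq:gain} with
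\[
\beta_m(T)=\min\big\{\vm,\ \inf\{2\alpha:T(m,\alpha)\le T\}\big\}.
\]

If $\eps>M$, then $g_\mu(\eps)=\vm$ and \eqref{eq:claim} is trivial. It is also trivial if $\bar v+\alpha>\vm$. Otherwise, let $w$ be the least element of $B_\eps$ with $w\ge\bar v+\alpha$, and let $z=z_\eps(w)$. For $j\le m$, the function $s_1+\cdots+s_{j-1}+H_j$ has oscillation at most $m(S+2\eps)\le3mS$ on $[t_0,t]$. Its derivative is $v_0-c_j$, which is at most $-\alpha$ while $H_j>z$. Hence every subinterval of $[t_0,t]$ of length $T_a=4mS/\alpha$ contains a time at which $H_j\le z$.

Let $\Pi_j(\xi)=\int_\xi^\infty\pi_j$. Since $h<\infty$, we can choose $T_b$ such that, for all vehicles,
\[
\vm\Pi_j(T_b)\le\frac\alpha2,\qquad\vm\int_{T_b}^\infty\Pi_j\le\frac{b\alpha}{2m}.
\]
Put $t_j=t_0+j(T_a+T_b)$, assume that $t\ge t_m$, and let $I_j=\int_{t_j}^t(v_j-w)^+$, so that $I_0=0$. Pick $t_j'\in[t_{j-1},t_{j-1}+T_a]$ with $H_j(t_j')\le z$. By \eqref{eq:ent},
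\[
\int_{t_j'}^t(c_j-w)^+\le I_{j-1},\qquad H_j\le z+I_{j-1}\ \text{ on }[t_j',t].
\]
At a time $\xi\ge t_j'$, the commands issued before $t_j'$ contribute at most $\vm\Pi_j(\xi-t_j')$ to the right-hand side of \eqref{eq:jensen}. It follows that $I_j\le I_{j-1}+b\alpha/(2m)$, and so $I_{m-1}\le b\alpha/2$. Since $V$ has Lipschitz constant $1/b$, we get $c_m\le w+\alpha/2$ on $[t_m',t]$. One more use of \eqref{eq:jensen} gives $v_m(t)\le w+\alpha$. This is \eqref{eq:claim} with $T(m,\alpha)=m(T_a+T_b)$.
\end{proof}

Theorems~\ref{thm:cont} and~\ref{thm:opt} rest on two lemmas. The first is a standard density increment argument.

\begin{lemma}\label{lem:flat}
Let $0<\alpha<S$ and $N\ge n_0(S/\alpha)^{S/\alpha}$. Every sequence of $N$ numbers in $[0,S]$ contains $n\ge n_0$ consecutive terms $x_1,\ldots,x_n$ whose mean $x^*$ is at least the mean of the whole sequence, and for which $|\sum_{j\le k}(x_j-x^*)|\le\alpha n$ for all $k\le n$.
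\end{lemma}

\begin{proof}
Start with the whole sequence. If the inequality fails at $k$, cut the current segment there. On one of the two parts, the sum of $x_j-x^*$ exceeds $\alpha n$. That part has more than $\alpha n/S$ terms, and its mean exceeds $x^*+\alpha$. Pass to it and repeat. Since means lie in $[0,S]$, there are at most $S/\alpha$ such steps.
\end{proof}

From now on we fix a string stable platoon with spacing range $S$. Taking for $v^*$ in \eqref{eq:ss} the midpoint of the range of $y_j$ on $[t-T,t]$, we see that
\begin{equation}\label{eq:hull}
x\le y_j\le x'\text{ on }[t-T,t]\quad\Longrightarrow\quad x-\beta_1(T)\le v_j(t)\le x'+\beta_1(T).
\end{equation}
A \emph{box} of size $(N,T)$ is a set $R=\{i,\ldots,i+N\}\times[t,t+T]$. Vehicle $i$ is its \emph{head}, and its other vehicles are its \emph{followers}. Its start, midpoint and end are those of $[t,t+T]$. A run is \emph{$(w,\delta,\eps)$-quiet} on $R$ if, throughout $[t,t+T]$,
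\[
|v_j-w|\le\delta\quad(i\le j\le i+N),\qquad|y_j-w|\le\delta,\quad-\delta\le d_j\le\eps\quad(i<j\le i+N).
\]
We write $\sigma(R)$ for the mean of $\sigma_j$ over the followers at the start of $R$. When signals $y_j$ of a run are changed, the errors are recomputed from \eqref{eq:app} with their initial values kept.

The next lemma is the core of the converse. It raises the speed on a smaller box while the head is left alone, and the error that this requires is bounded by the growth of the mean spacing.

\begin{lemma}\label{lem:step}
Let $0\le w<w'=w+\eta\le\vm$, $0<\kappa\le S/10$ and $T',\delta'>0$, and let $N'\ge S/\kappa$ be an integer. The following holds if $N$ is large enough, then $T$ is large enough, and then $\delta>0$ is small enough.

Suppose that a run is $(w,\delta,\eps)$-quiet on a box $R$ of size $(N,T)$, where $0\le\eps\le2S$. Then the signals $y_j$ of the followers of $R$ can be changed, after the midpoint of $R$ only, so that some box $R'\subset R$ of size $(N',T')$ has these properties:
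\begin{enumerate}
\item[(i)] $R'$ starts after the midpoint of $R$, and its head is a follower of $R$;
\item[(ii)] the new run is $(w',\delta',\eps')$-quiet on $R'$, where $\eps':=\sigma(R')-\sigma(R)+10\kappa\in[0,2S]$;
\item[(iii)] for the followers of $R$ up to the last vehicle of $R'$, from the start of $R$ to the end of $R'$,
\[
-2\kappa\le d_j\le\eps+\eps',\qquad|\dot d_j|\le2\eta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first study a trial run, in which every apparent speed is pulled weakly toward $w'$. The error needed for this is a moving average of the increases in spacing. We locate a block of vehicles where this average is nearly maximal. We then reproduce the trial run on that block, behind a vehicle that in fact stays near the speed $w$.

\medskip\noindent\textbf{Step 1: Constants and conventions.}
Put $m=N'+2$ and $\bar\theta=2S/\eta$. Choose $\delta''\in(0,\delta']$ and $T_s>0$ with
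\begin{equation}\label{eq:c1}
\bar\theta\delta''\le\min\{\delta'/2,\ \kappa/(2m)\},\qquad m\beta_1(T_s)\le\delta'' .
\end{equation}
Let $T_1=1+mT_s$, $T_2=T_1+m\bar\theta+T'$ and $\omega=\kappa/(mT_2)$. For $\Lambda>0$ and an integer $n$, set
\[
\lambda=\frac\Lambda n,\qquad T_3=T_2+\frac{S}{\omega\lambda},\qquad Q=\Big\lceil\frac{\vm T_3}{\kappa}\Big\rceil .
\]
As $n\to\infty$, $Q/n$ tends to $\vm S/(\kappa\omega\Lambda)$. We can therefore fix $\Lambda$, and then $n_0$, so that for all $n\ge n_0$
\begin{equation}\label{eq:c2}
4S/\Lambda\le\kappa,\qquad4SQ/n\le\kappa,\qquad\lambda mS\le\kappa,\qquad Q+m\le n/2 .
\end{equation}
In particular $\lambda<1$. Let $N$ satisfy the hypothesis of Lemma~\ref{lem:flat} with $\alpha=\kappa/(2\Lambda)$. Take $\delta\le1$, and take $T$ with $T/2>N\bar\theta+T_3+1$ for all $n\le N$.

We write $o(1)$ for any quantity whose absolute value is at most $C(\delta T+\beta_1(T/2))$, where $C$ may depend on $N$ and on the constants above, but not on $T$, $\delta$ or the run. Such quantities become as small as we like when $T$ is large and then $\delta$ is small.

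Move the origin of time to the midpoint of $R$. Apply Lemma~\ref{lem:flat} to the values $\sigma_j(-T/2)$ of the followers, and renumber the vehicles so that the resulting segment is $1,\ldots,n$. Its mean $\sigma^*$ satisfies $\sigma^*\ge\sigma(R)$. Define
\[
\theta_j=d_j(0)^+/\eta\in[0,\bar\theta],\qquad\Theta_j=\theta_1+\cdots+\theta_j .
\]
We call $\tau=t-\Theta_j$ the \emph{local time} of vehicle $j$, and write $f_j[\tau]=f_j(\Theta_j+\tau)$ for its signals. These shifts will remove the errors $d_j(0)$ inherited from the given run.

To \emph{switch} from one signal to another at $\tau$ means to use their convex combination, with a weight that moves linearly during $[\tau,\tau+\delta]$. This keeps signals in $\U$. Compared with a jump at $\tau$, it changes integrals by $o(1)$.

\medskip\noindent\textbf{Step 2: The trial run.}
Set $\tilde v_0[\cdot]\equiv w'$. For $j=1,\ldots,n$ in turn, let $\tilde y_j$ equal $y_j$ up to local time $0$ and then switch to
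\[
(1-\lambda)\tilde v_{j-1}[\tau]+\lambda w' .
\]
Let $\tilde v_j=\Phi_j\tilde y_j$, and let $\tilde\sigma_j$ be the corresponding function \eqref{eq:range}. On $[-T/2,0]$ nothing has changed. For $t\in[0,T/2]$ we apply \eqref{eq:hull} on $[t-T/2,t]$. By induction, the distance of $\tilde y_j$ and $\tilde v_j$ from $[w,w']$ is at most $\delta+j\beta_1(T/2)$. Thus
\begin{equation}\label{eq:band}
w-o(1)\le\tilde y_j,\ \tilde v_j\le w'+o(1)\qquad\text{on }[-T/2,T/2].
\end{equation}
For $\tau\ge0$, define the lags and the moving averages
\[
L_j(\tau)=\int_0^\tau(w'-\tilde v_j[\xi])\,d\xi,\qquad A_0\equiv\sigma^*,\qquad A_j(\tau)=(1-\lambda)A_{j-1}(\tau)+\lambda\tilde\sigma_j[\tau].
\]
Then $L_0=0$, $A_j\in[0,S]$ and $|A_j-A_{j-1}|\le\lambda S$. By \eqref{eq:range},
\[
\tilde\sigma_j[\tau]-\tilde\sigma_j[0]=L_j(\tau)-(1-\lambda)L_{j-1}(\tau)+o(1),
\]
and induction gives
\begin{equation}\label{eq:LA}
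\lambda L_j(\tau)=A_j(\tau)-A_j(0)+o(1).
\end{equation}
Quietness gives $\tilde\sigma_k[0]=\sigma_k(-T/2)+o(1)$. In the identity
\[
A_j(0)-\sigma^*=\sum_{k\le j}\lambda(1-\lambda)^{j-k}(\tilde\sigma_k[0]-\sigma^*),
\]
the weights increase with $k$ and do not exceed $\lambda$. Summation by parts and Lemma~\ref{lem:flat} yield
\begin{equation}\label{eq:A0}
|A_j(0)-\sigma^*|\le2\lambda\alpha n+o(1)=\kappa+o(1).
\end{equation}

\medskip\noindent\textbf{Step 3: Choice of a block and a time.}
Let $\bar A_j=\frac1m\sum_{k=j}^{j+m-1}A_k$, and let $(i,\tau_*)$ maximize
\[
\bar A_j(\tau)+\frac{4Sj}{n}-\omega\lambda\tau\qquad\text{over }1\le j\le n-m+1,\ \tau\ge0 .
\]
A maximizer exists because each $\bar A_j$ is continuous with values in $[0,S]$. Comparison with $(i,0)$ gives $\tau_*+T_2\le T_3$. Comparison with $(n-m+1,\tau_*)$ gives $i\ge3n/4-m+1$, so $J:=i-Q\ge1$ by \eqref{eq:c2}. Put
\[
\bar\sigma=\frac1m\sum_{k=i}^{i+m-1}\tilde\sigma_k[\tau_*].
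\]
We use maximality three more times.

First, $\bar A_{i-1}(\tau_*)\le\bar A_i(\tau_*)+4S/n$. Since $\bar A_i(\tau_*)=(1-\lambda)\bar A_{i-1}(\tau_*)+\lambda\bar\sigma$, it follows that
\[
\bar A_i(\tau_*)\le\bar\sigma+4S/\Lambda\le\bar\sigma+\kappa .
\]

Second, for $J\le j\le i$ and $0\le\tau\le\tau_*+T_2$,
\[
\bar A_j(\tau)\le\bar A_i(\tau_*)+4SQ/n+\omega\lambda T_2\le\bar\sigma+3\kappa .
\]
For $J\le k\le i+m-1$ we have $A_k\le\bar A_{\min\{k,i\}}+\lambda mS$. Together with \eqref{eq:c2}, \eqref{eq:band}, \eqref{eq:LA} and \eqref{eq:A0}, this gives
\begin{equation}\label{eq:Lbound}
-o(1)\le\lambda L_k(\tau)\le\bar\sigma-\sigma(R)+5\kappa+o(1),\qquad J\le k\le i+m-1,\quad0\le\tau\le\tau_*+T_2 .
\end{equation}

Third, for $\tau_*\le\tau\le\tau_*+T_2$ we have $\bar A_i(\tau)-\bar A_i(\tau_*)\le\omega\lambda T_2$. By \eqref{eq:LA}, the increments $L_k(\tau)-L_k(\tau_*)$ with $i\le k\le i+m-1$ have sum at most $m\omega T_2+o(1)=\kappa+o(1)$. By \eqref{eq:band}, each of them is at least $-o(1)$. Hence
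\begin{equation}\label{eq:still}
|L_i(\tau)-L_i(\tau_*)|\le\kappa+o(1),\qquad\tau_*\le\tau\le\tau_*+T_2 .
\end{equation}

\medskip\noindent\textbf{Step 4: The new run.}
Define
\[
\tau_j=(\tau_*+T_2)\frac{j-J}{Q}\quad(J\le j\le i),\qquad\tau_j=\tau_*\quad(i<j\le i+m-1).
\]
By the choice of $Q$, we have $\vm(\tau_j-\tau_{j-1})\le\kappa$ for $J<j\le i$. From here on, symbols without a tilde refer to the new run.

For $j=J+1,\ldots,i+m-1$ in turn, let $y_j$ equal $\tilde y_j$ up to local time $\tau_j$. At that time it switches to the constant $w'$ if $j=i+1$, and to $v_{j-1}[\tau]$ otherwise. All other apparent speeds are those of the given run. By causality,
\begin{equation}\label{eq:agree}
v_j=\tilde v_j\ \text{ and }\ \sigma_j=\tilde\sigma_j\ \text{ up to local time }\tau_j,\qquad J<j\le i+m-1 .
\end{equation}
The induction that gave \eqref{eq:band} shows that the same bounds hold for $y_j$ and $v_j$, $J\le j\le i+m-1$. Let
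\[
R'=\{i+1,\ldots,i+m-1\}\times[t',t'+T'],\qquad t'=\Theta_{i+m-1}+\tau_*+T_1 .
\]
This box has size $(N',T')$ and ends by time $N\bar\theta+T_3$. Thus $R'\subset R$, and (i) holds. On $R'$, the local times of its vehicles lie in $[\tau_*+T_1,\tau_*+T_2]$.

By \eqref{eq:hull} and induction on $k=1,\ldots,m-1$, we have $|v_{i+k}[\tau]-w'|\le k\beta_1(T_s)$ for $\tau\ge\tau_*+1+kT_s$. In view of \eqref{eq:c1},
\begin{equation}\label{eq:settled}
|v_j[\tau]-w'|\le\delta'',\quad|y_j[\tau]-w'|\le\delta''\qquad\text{for }i<j\le i+m-1,\ \tau\ge\tau_*+T_1 .
\end{equation}

\medskip\noindent\textbf{Step 5: The block keeps its spacing.}
By \eqref{eq:agree}, the sum $\sum_{j=i+1}^{i+m-1}\sigma_j[\tau]$ is at least $m\bar\sigma-S$ at $\tau=\tau_*$. After the switch, its derivative telescopes to $w'-v_{i+m-1}[\tau]\ge-o(1)$. Discarding the term $j=i+1$, we find
\[
\sum_{j=i+2}^{i+m-1}\sigma_j[\tau_*+T_1]\ge N'\bar\sigma-2S-o(1).
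\]
Between local time $\tau_*+T_1$ and time $t'$, each term changes by at most $2\delta''m\bar\theta\le\kappa$, by \eqref{eq:settled}. Since $S/N'\le\kappa$, we obtain $\sigma(R')\ge\bar\sigma-3\kappa-o(1)$. Therefore \eqref{eq:Lbound} implies, for the same $k$ and $\tau$,
\begin{equation}\label{eq:Lfinal}
-o(1)\le\lambda L_k(\tau)\le\eps'-2\kappa+o(1).
\end{equation}
Taking $\tau=0$ shows that $\eps'>0$. Also $\eps'\le S+10\kappa\le2S$.

\medskip\noindent\textbf{Step 6: The errors.}
For $t\le0$, and for vehicles $j\le J$, nothing has changed, and (iii) follows from quietness. Let $J<j\le i+m-1$, $0\le t\le t'+T'$ and $\tau=t-\Theta_j$. The bounds \eqref{eq:band} for the new run give $|\dot d_j|\le\eta+o(1)$. We claim that
\begin{equation}\label{eq:d}
d_j(t)=F_j(\tau)+G_j(\tau)+o(1),
\end{equation}
where
\[
F_j(\tau)=\int_\tau^{\tau+\theta_j}(w'-v_{j-1}[\xi])\,d\xi,\qquad G_j(\tau)=\int_0^{\tau^+}(y_j[\xi]-v_{j-1}[\xi])\,d\xi .
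\]
At $t=0$ we have $\tau+\theta_j\le0$, so $G_j=0$ and $F_j=\eta\theta_j+o(1)=d_j(0)+o(1)$. For $\tau>0$, the derivative of $F_j+G_j$ is $y_j[\tau]-v_{j-1}[\tau+\theta_j]$, which equals $\dot d_j(t)$. For $\tau<0$, the two derivatives differ by $|y_j[\tau]-v_{j-1}[\tau]|\le2\delta$. This proves \eqref{eq:d}.

Since $\eta\theta_j\le\eps$, we have $-o(1)\le F_j\le\eps+o(1)$. Up to local time $\min\{\tau_{j-1},\tau_j\}$, the integrand of $G_j$ equals $\lambda(w'-\tilde v_{j-1}[\xi])$ outside the initial switching interval, by \eqref{eq:agree}. Hence
\begin{equation}\label{eq:G}
G_j(\tau)=\lambda L_{j-1}\big(\min\{\tau^+,\tau_{j-1},\tau_j\}\big)+\varrho_j+o(1),
\end{equation}
where the contribution $\varrho_j$ of later local times is bounded as follows.
\begin{itemize}
\item If $j\le i$, the integrand vanishes after the switch at $\tau_j$, so $|\varrho_j|\le\vm(\tau_j-\tau_{j-1})\le\kappa$.
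\item If $j=i+1$, then $\tau\le\tau_*+T_2=\tau_i$, and after the switch the integrand is $w'-\tilde v_i[\xi]$. So $|\varrho_j|\le\kappa+o(1)$ by \eqref{eq:still}.
\item If $j>i+1$, the integrand vanishes after the switch at $\tau_*$, so we may take $\varrho_j=0$.
\end{itemize}
With \eqref{eq:Lfinal} we obtain $-\kappa-o(1)\le d_j\le\eps+\eps'-\kappa+o(1)$, which proves (iii).

Finally, let $j$ be a follower of $R'$ and $t\in[t',t'+T']$. Then $\varrho_j=0$, and $|F_j|\le\bar\theta\delta''\le\min\{\delta'/2,\kappa\}$ by \eqref{eq:settled}. Thus $-\delta'\le d_j\le\eps'$ by \eqref{eq:Lfinal}, \eqref{eq:d} and \eqref{eq:G}. Together with \eqref{eq:settled}, this proves (ii).
\end{proof}

\noindent\textbf{Iteration of Lemma~\ref{lem:step}.}
Let $w_k=w_0+k\eta$, $k=0,\ldots,K$, be points of $[0,\vm]$ with $\eta>0$, and let $0<\kappa\le S/10$. Choose triples $(N^{(k)},T^{(k)},\delta^{(k)})$ for $k=K,K-1,\ldots,0$, with $N^{(k)}\ge S/\kappa$, so that Lemma~\ref{lem:step} leads from the triple $k-1$ at speed $w_{k-1}$ to the triple $k$ at speed $w_k$. At each stage of this choice we are free to enlarge $T^{(k)}$ and then to reduce $\delta^{(k)}$.

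Let run $0$ be the error-free run with $v_0\equiv w_0$. By \eqref{eq:ss}, all its speeds converge to $w_0$. It is therefore $(w_0,\delta^{(0)},0)$-quiet on every sufficiently late box $R_0$ of size $(N^{(0)},T^{(0)})$ with head $0$. Applying the lemma $K$ times gives runs $1,\ldots,K$ and boxes $R_0\supset\cdots\supset R_K$. Run $k$ is $(w_k,\delta^{(k)},\eps_k)$-quiet on $R_k$, where
\begin{equation}\label{eq:epsk}
\eps_0=0,\qquad\eps_k=\sigma(R_k)-\sigma(R_{k-1})+10\kappa\ge0,\qquad\sum_{k=1}^K\eps_k\le S+10K\kappa .
\end{equation}
Let $i_k$ be the head and $t_k$ the start of $R_k$. The applications after the $k$-th change neither $\sigma(R_k)$ nor $v_{i_k}$. For $k<l$, run $l$ satisfies
\begin{equation}\label{eq:nested}
-2\kappa\le d_j(t)\le E_{kl}:=\max_{k<q\le l}(\eps_{q-1}+\eps_q),\qquad|\dot d_j(t)|\le2\eta
\end{equation}
whenever $i_k<j\le i_l$ and $t_k\le t\le t_l$. To see this, take the largest $q\le l$ with $j>i_{q-1}$ and $t\ge t_{q-1}$. Then $q>k$, and property (iii) of the $q$-th application covers $(j,t)$ because $R_l\subset R_q$. Each of the applications $q+1,\ldots,l$ acts only behind vehicle $j$ or only strictly after time $t$, so it leaves $d_j(t)$ and $\dot d_j(t)$ unchanged.

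\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Replacing $\Phi_j$ by $y\mapsto\vm-\Phi_j(\vm-y)$, $\sigma_j$ by $S-\sigma_j$ and $d_j$ by $-d_j$ preserves the hypotheses. We may therefore assume that $v^*<w^*$. Carry out the iteration with $w_0=v^*$, $w_K=w^*$ and $\delta^{(K)}\le\eps$.

Choose $T^{(k)}$ and $\delta^{(k)}$ so that \eqref{eq:policy} holds at $w_k$ with $\alpha=\kappa$, and so that $2\delta^{(k)}T^{(k)}\le\kappa$. In run $k$, the function $\sigma_j$ of each follower of $R_k$ then ends within $\kappa$ of $P(w_k)$ and varies by at most $\kappa$ on $R_k$. So $|\sigma(R_k)-P(w_k)|\le2\kappa$, and
\[
\eps_k\le|P(w_k)-P(w_{k-1})|+14\kappa .
\]
Since $P$ is uniformly continuous, $K$ and $\kappa$ can be fixed in advance so that $\eta$, $\kappa$ and all $\eps_k$ are at most $\eps/2$. By \eqref{eq:nested} with $k=0$ and $l=K$, run $K$ has the required properties with $n=i_K\le N^{(0)}$ and $t=t_K$. Indeed, its errors vanish before the start of $R_0$, which can be postponed at will without changing $N^{(0)}$.

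For the last assertion, take $v^*=0$ and $w^*=\vm$, apply \eqref{eq:gain} on $[0,t]$, and postpone $R_0$ indefinitely. This gives $\gamma(\eps)\ge\vm-\eps$ for all $\eps>0$. Since $\gamma$ is non-decreasing, $\gamma(\eps)\ge\vm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The platoon is string stable, by the error-free case of \eqref{eq:gain}. Carry out the iteration with $w_0=0$, $\eta=\vm/K$ and $\kappa=S/(10K^2)$, where $K$ is so large that $2\eta\le\nu$. Require in addition that
\[
\max_{m\le N^{(k)}}\beta_m(T^{(k)}/2)\le\eta/3,\qquad\delta^{(k)}\le\eta/3 .
\]
Fix $k<l$ and consider, in run $l$, the vehicles $i_k+1,\ldots,i_l$ behind vehicle $i_k$. Subtracting the constant $E_{kl}/2-\kappa$ from their errors gives another run with the same speeds. By \eqref{eq:nested}, its errors are bounded in absolute value by $E_{kl}/2+\kappa$ on $[t_k,t_l]$. Moreover,
\[
t_l-t_k\ge T^{(k)}/2,\qquad\|v_{i_k}-w_k\|_{[t_k,t_l],\infty}\le\eta/3,\qquad v_{i_l}(t_l)\ge w_l-\eta/3 .
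\]
Estimate \eqref{eq:gain} on $[t_k,t_l]$ with $v^*=w_k$ therefore gives
\begin{equation}\label{eq:key}
w_l-w_k-\eta\le\gamma(E_{kl}/2+\kappa),\qquad0\le k<l\le K .
\end{equation}

Let $\mu_K$ be the measure with mass $\eps_k$ at $w_k$, $k=0,\ldots,K$. By \eqref{eq:epsk}, $|\mu_K|\le S+S/K$. Along a subsequence, $\mu_K$ converges weakly to a measure $\mu$ with $|\mu|\le S$.

Let $\eps>0$, and let $[x,x']\subset[0,\vm]$ satisfy $x'-x>\gamma(\eps)$. Let $w_k$ and $w_l$ be the first and last grid points in $[x,x']$. For large $K$, the left-hand side of \eqref{eq:key} is at least $x'-x-3\eta>\gamma(\eps)$. Since $\gamma$ is non-decreasing, $E_{kl}>2\eps-2\kappa$. Thus two adjacent grid points in $[x,x']$ together carry $\mu_K$-mass greater than $2\eps-2\kappa$.

Along a further subsequence, these points converge to some $w\in[x,x']$. By weak convergence, every closed neighborhood of $w$ has $\mu$-mass at least $2\eps$. Hence $\mu(\{w\})\ge2\eps$. We have shown that $B_\eps$ meets every closed subinterval of $[0,\vm]$ longer than $\gamma(\eps)$, which means that $g_\mu(\eps)\le\gamma(\eps)$.

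This proves the first assertion and the inequality ``$\ge$'' in \eqref{eq:exact}. The opposite inequality follows from Theorem~\ref{thm:ss}(b) by letting $b,h\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
For a measure $\mu$, let $n(\eps)$ be the number of points of $B_\eps$ in $(0,\vm)$. By Fubini's theorem, the atoms in $(0,\vm)$ have total mass $2\int_0^\infty n(\eps)\,d\eps$.

Suppose that $g_\mu\le\gamma$. Then $(n(\eps)+1)\gamma(\eps)\ge\vm$. For $\eps<\gamma^{-1}(\vm)$ this forces $n(\eps)\ge1$, and so $2n(\eps)\ge\vm/\gamma(\eps)$. Hence $|\mu|\ge\vm I(\gamma)$.

Conversely, suppose that $I(\gamma)<\infty$, and let $x_k=\gamma^{-1}(2^{-k}\vm)$. For each $k\ge1$, place an atom of mass $2x_{k-1}$ at every odd multiple of $2^{-k}\vm$ in $(0,\vm)$. For $x_k<\eps\le x_{k-1}$, the set $B_\eps$ consists of all multiples of $2^{-k}\vm$ in $[0,\vm]$. Therefore
\[
g_\mu(\eps)=2^{-k}\vm<\gamma(\eps),\qquad n(\eps)<2^k\le2\vm/\gamma(\eps).
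\]
For $\eps>x_0$ we have $n(\eps)=0$ and $g_\mu(\eps)=\vm<\gamma(\eps)$. Thus $g_\mu\le\gamma$ and $|\mu|\le4\vm I(\gamma)$. Now \eqref{eq:int} follows from \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
Call $w\in(0,\vm)$ \emph{attainable} if for all $T,\delta>0$ there is an $n$ with the following property. For every $t_0$, some errors as in the statement, acting on the vehicles $1,\ldots,n$, keep their speeds in $[0,\vm]$ and give $|v_n-w|\le\delta$ on an interval of length $T$ after $t_0$. The speed $v^*$ is attainable with $n=0$. It suffices to show that if $w$ is attainable, $|\eta|\le\eps$ and $w+\eta\in(0,\vm)$, then $w+\eta$ is attainable.

Let $T$ be given, and let $\delta$ be smaller than the distance of $w$ and $w+\eta$ from $\{0,\vm\}$. Put $m=\lceil T+4\rceil$ and choose $T_s$ with $m\beta_1(T_s)\le\delta/2$. Arrange that $|v_n-w|\le\delta/2$ on an interval of length $mT_s+T+4$ after $t_0$. Choose $\varphi\in C^1$, supported in the last $T+4$ time units of this interval, with $0\le\varphi\le1$, $|\dot\varphi|\le1$, and $\varphi=1$ on an interval of length $T$. For $k=1,\ldots,m$, set
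\[
e_{n+k}=\frac km\eta\varphi,\qquad d_{n+k}(t)=\frac\eta m\int_0^t\varphi(\xi)\,d\xi .
\]
These errors satisfy the required bounds. By \eqref{eq:speederr}, $y_{n+1}=v_n$ and $y_{n+k}=\hat v_{n+k-1}$ for $k>1$. By \eqref{eq:ss} and induction, $|\hat v_{n+k}-w|\le\delta$ on the support of $\varphi$. Hence all true speeds remain in $[0,\vm]$, and $|v_{n+m}-(w+\eta)|\le\delta$ wherever $\varphi=1$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have determined the length-independent gains from range errors that predecessor-following ACC can attain, under exact knowledge of the own speed, unit gain from the leader and decaying transients. The infimal spacing range for a given gain equals the infimal total length of a family of plateaus. A static controller approaches this value, and no causal controller improves on it. Common continuous policies, including CTH, attain no nontrivial gain, and no controller attains a linear one.

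Three questions remain open. The first is the exact cost under a prescribed acceleration limit, since \eqref{eq:exact} is approached here by letting the speed loop become fast. The second is whether a linear gain becomes possible when the gain from the leader may exceed one. The third concerns errors in the own speed. By Proposition~\ref{prop:speed} they limit the useful length of every string stable platoon, and the best such length over all causal controllers is not determined here.

\end{document}
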